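# Near-Optimal Private Release of Time Series under Convex Constraints: Efficient in Batches, Cryptographically Hard in Real Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A curator who publishes a time series under $w$-event privacy often knows convex constraints that the series satisfies. OptStream exploits such knowledge by buffering $w$ values, sampling a few, and post-processing with convex optimization. Its authors left open whether the buffer can be removed. This paper answers the question for the maximum error and an arbitrary bounded convex constraint $K$ that admits linear optimization.

Up to polylogarithmic factors and an additive $1/\epsilon$, the optimal error is a radius $r_K$ determined by the covering numbers of $K$. Up to such factors, it is attained by a batch mechanism whose running time is polynomial in $w$ and the data range, and by an inefficient real-time mechanism. An efficient real-time mechanism has error $\tilde O(\epsilon r_K^2)$ under pure privacy and $\tilde O(\epsilon^2r_K^3)$ under approximate privacy.

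The main result is that, in the worst case over $K$, the exponents 2 and 3 cannot be improved, even with a delay of $w^{1-\eta}$ steps for any fixed $\eta>0$. This holds for polynomial-time mechanisms if injective one-way functions exist. It holds unconditionally for mechanisms that access $K$ through at most $2^{w^c}$ optimization calls, for some $c>0$ depending on $\eta$.

## 1. Introduction

The $w$-event model (Kellaris et al., 2014) protects what an individual contributes to any $w$ consecutive steps of a stream. Independent Laplace noise achieves this protection with error of order $w/\epsilon$ per step, which is too large for many uses. Better accuracy must come from structure in the data. Electrical loads, for example, obey ramp limits, capacity limits and balance equations, all of which are convex.

Fioretto and Van Hentenryck (2018) designed OptStream for such data. It collects a period of $w$ values, perturbs a sample of them, reconstructs the rest, and restores consistency with a convex program. Their error analysis covers equally spaced samples of Lipschitz series, and they name release at every time step as future work. Two questions follow. How much accuracy can convex constraints buy? Can it be obtained without waiting for the period to end?

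This paper answers both. Let $q=1$ for pure privacy and $q=2$ for approximate privacy. The *critical radius* $r_K$ is the scale $r$ at which the metric entropy of $K$ equals $(\epsilon r)^q$. The table gives the maximum error achieved, omitting polylogarithmic factors. Efficient means polynomial in $w$ and the data range, given linear optimization over $K$.

| | Batch | Real time |
|---|---|---|
| Unlimited computation | $r_K$ | $r_K$ |
| Efficient | $r_K$ | $(\epsilon r_K)^{q+1}/\epsilon$ |

The entries $r_K$ are optimal for every $K$, up to polylogarithmic factors and an additive $1/\epsilon$ (Theorem 2). The main contribution, Theorem 5, shows that the exponent $q+1$ is optimal in the worst case over $K$. It assumes either injective one-way functions or black-box access to $K$. Batching therefore has almost no statistical value, yet for some constraints it is computationally necessary.

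The difficulty in proving this lies in convexity. A mechanism that can optimize over $K$ can simply ask which futures are feasible. The hard polytopes conceal their future behind small convex masks, and a linear objective sees past a mask only if it correlates with a secret codeword. List decoding detects exactly this correlation, so optimization remains easy, while the future remains pseudorandom until it arrives. A fingerprinting attack then exposes any mechanism that answers accurately too early.

The upper bounds adapt known techniques, credited where they are used and in Section 9.

Section 2 fixes the model. Section 3 presents the batch mechanism and Section 4 proves its near-optimality. Section 5 gives the real-time mechanisms and Section 6 proves the hardness theorem. Section 7 treats intermediate delays and unbounded streams. Sections 8 to 10 contain a discussion, related work, and conclusions.

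## 2. Preliminaries

Throughout, $\|\cdot\|$ is the maximum norm and $z_+=\max(z,0)$.

### 2.1 Differential Privacy on Streams

Until Section 7, the paper considers one period $x\in\mathbb R^w$, with $w\ge2$. Two series are *neighbors* if $\|x-x'\|\le1$. This is the $(w,\alpha)$-indistinguishability model of OptStream with $\alpha=1$: a customer may alter its load by one unit at every step.

**Definition 1.** A mechanism $\mathcal M$ is *$(\epsilon,\delta)$-private* if $\Pr[\mathcal M(x)\in O]\le e^\epsilon\Pr[\mathcal M(x')\in O]+\delta$ for all neighbors $x,x'$ and all events $O$.

We assume $0<\epsilon\le1$ and consider two regimes:

- $\delta=0$, where we set $q=1$;
- $0<\delta\le\epsilon/w$, where we set $q=2$.

*Private* without parameters means $(\epsilon,\delta)$-private.

### 2.2 Constraints, Delay, and Efficiency

A *constraint* is a public, nonempty, compact, convex set $K\subseteq[-B,B]^w$. Put $\ell=\ln(2w+\epsilon B)$, and add $\ln(1/\delta)$ to $\ell$ when $\delta>0$. The notation $\tilde O$ hides a fixed power of $\ell$ and an absolute constant.

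A mechanism with output $y$ has *error at most $r$ on $K$* if $\Pr[\|y-x\|\le r]\ge9/10$ for every $x\in K$. Let $\mathrm{OPT}(K)$ be the infimum of these $r$ over all private mechanisms. Our mechanisms are private on all of $\mathbb R^w$. Our lower bounds use privacy only inside $K$.

A mechanism has *delay $\Delta$* if it emits $y_1,y_2,\dots$ in order and emits $y_t$ before reading $x_{t+\Delta+1}$. *Real time* means $\Delta=0$. A *batch* mechanism may read the whole period first.

A *linear optimization oracle* returns a maximizer of $\langle u,f\rangle$ over $f\in K$. A mechanism is *efficient* if its running time is polynomial in $w$, $\epsilon B$ and $\ell$, given this oracle. As is customary, the upper bounds charge unit cost for arithmetic and for draws from explicit distributions.

Every convex program below minimizes a maximum of terms $\pm f_t+\text{const}$ over $K$ or $K-K$. Such a program is a zero-sum game. Multiplicative weights (Freund & Schapire, 1999) efficiently finds a feasible point within $1/\epsilon$ of the optimal value. The proofs allow for this tolerance.

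### 2.3 Standard Tools

We use the following facts (Dwork & Roth, 2014).

**Basic mechanisms.** Each of the following is $(\epsilon_0,0)$-private:

- adding $\mathrm{Lap}(1/\epsilon_0)$ to a query of sensitivity one;
- sampling $t$ with probability proportional to $e^{\mathrm{score}(t)}$, when every score has sensitivity at most $\epsilon_0/2$;
- AboveThreshold, which adds $\mathrm{Lap}(2/\epsilon_0)$ to a threshold and $\mathrm{Lap}(4/\epsilon_0)$ to each of a sequence of sensitivity-one queries, and stops at the first crossing.

**Composition.** For $\epsilon_0\le1$, a sequence of $k$ adaptive $(\epsilon_0,\delta_0)$-private steps is $(k\epsilon_0,k\delta_0)$-private. For every $\delta'>0$ it is also $(\epsilon_0\sqrt{2k\ln(1/\delta')}+2k\epsilon_0^2,\ k\delta_0+\delta')$-private. In particular, $k$ steps with parameters $(\epsilon_k,\delta/2k)$ are together private, where
$$\epsilon_k=\frac{\epsilon}{4(k\ell)^{1/q}}.$$

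**Group privacy.** If $\|x-x'\|\le s$ for an integer $s$, then $\Pr[\mathcal M(x)\in O]\le e^{s\epsilon}(\Pr[\mathcal M(x')\in O]+s\delta)$.

### 2.4 The Critical Radius

Let $N(K,r)$ be the least number of closed balls of radius $r$ that cover $K$, and let $H(r)=\ln N(K,r)$.

**Definition 2.** The *critical radius* of $K$ is $r_K=\inf\{r\ge1/\epsilon:\ H(r)\le(\epsilon r)^q\}$.

Since $H$ is nonincreasing,
$$H(r)\le(2\epsilon r_K)^q\qquad\text{for all } r\ge2r_K.\tag{1}$$

**Example 1.** Let $K$ impose the ramp limit $|x_t-x_{t-1}|\le\Gamma$. For $r$ between $\Gamma$ and a small multiple of $\min(B,w\Gamma)$, the classical entropy estimate for Lipschitz functions gives $H(r)\asymp w\Gamma/r+\ln(B/r)$. So $r_K$ is $(w\Gamma/\epsilon^q)^{1/(q+1)}$ up to logarithms, provided this value lies in that range. For $q=1$ its square is the per-step squared error derived for OptStream.

## 3. BoostStream for Batched Release

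BoostStream keeps the four stages of OptStream. It repeats the first three, directing new samples toward times that earlier reconstructions missed. This reweighting is the boosting scheme of Dwork, Rothblum, and Vadhan (2010). The mechanism tries several sample sizes, so it need not know $r_K$.

> **Algorithm 1: BoostStream.** Let $J=\lceil7\ln w\rceil$ and $\theta_k=C\ell^3k^{1/q}/\epsilon$, for a large absolute constant $C$.
>
> For $k=1,2,4,\dots$, up to and including the first $k$ with $\theta_k\ge B$, set $\theta=\theta_k$ and $\gamma=\ln(30wkJ)$. For $j=1,\dots,J$, perform steps 1–3.
>
> 1. **Sample.** Draw $t_1,\dots,t_k$ independently from $\pi_j(t)\propto\exp\big(\sum_{i<j}\lambda_i(t)\big)$.
> 2. **Perturb.** Set $\tilde x_h=x_{t_h}+\mathrm{Lap}(\theta/\gamma)$ for $h\le k$.
> 3. **Reconstruct.** Find $f^j\in K$ minimizing $\max_h|f_{t_h}-\tilde x_h|$. Set $\lambda_j(t)=\min\{1,(|f^j_t-x_t|/\theta-6)_+\}$.
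>
> Let $y^k$ be the coordinatewise median of $f^1,\dots,f^J$. After all values of $k$:
>
> 4. **Post-process.** Choose $k$ with probability proportional to $\exp(-\epsilon\|y^k-x\|/4)$. Release a point of $K$ nearest to $y^k$.

Write $d=\min_{f\in K}\|f-x\|$ for the amount by which the input violates the constraint.

**Lemma 1.** If $\theta_k\ge d$ and $k\ge5\big(H(\theta_k)+\ln(30wJ)\big)$, then $\|y^k-x\|\le7\theta_k$ with probability at least $1-1/(15w)$.

*Proof.* Fix a minimal cover of $K$ by balls of radius $\theta=\theta_k$. Call a center $c$ *bad in round $j$* if $\pi_j\{t:|c_t-x_t|>5\theta\}>1/5$. The probability that some bad center is within $5\theta$ of $x$ at all samples of its round is at most $Je^{H(\theta)-k/5}\le1/(30w)$. The probability that some noise value exceeds $\theta$ in magnitude is also at most $1/(30w)$. Assume that neither event occurs.

Some point of $K$ fits the noisy samples within $2\theta$, so $f^j$ fits them within $3\theta$. The center covering $f^j$ is then within $5\theta$ of $x$ at every sample, and is therefore not bad. It follows that $\pi_j\{t:\lambda_j(t)>0\}\le1/5$.

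The total weight $\sum_t\exp(\sum_{i\le j}\lambda_i(t))$ thus grows by a factor of at most $1+(e-1)/5\le e^{0.35}$ per round. For every $t$,
$$\sum_{j\le J}\lambda_j(t)\le\ln w+0.35J<J/2.$$
A round with $|f^j_t-x_t|\ge7\theta$ has $\lambda_j(t)=1$. Such rounds form a strict minority, so the median is within $7\theta$ of $x_t$. ∎

**Theorem 1.** BoostStream is private and efficient, and its output lies in $K$. For every $x\in\mathbb R^w$, with probability at least $1-1/(10w)$, the output is within $29d+\tilde O(r_K)$ of $x$.

*Proof.* The number $G$ of sample sizes is $O(\ell)$, and each size is at most $2(1+\epsilon B)^2$. This gives efficiency and $\gamma=O(\ell)$.

Given the earlier reconstructions, the exponent in $\pi_j$ has sensitivity at most $J/\theta$. Drawing and perturbing one sample therefore costs $(2J+\gamma)/\theta=O(\ell/\theta)$. By composition, the $kJ$ samples for one size are $(O(\ell^2k^{1/q}/\theta),\delta/G)$-private. The first parameter is at most $\epsilon/(2G)$ when $C$ is large. The choice in step 4 costs $\epsilon/2$, so the mechanism is private.

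For accuracy, let $k$ be the least power of two with
$$\theta_k\ge d\qquad\text{and}\qquad k\ge5\big((2\epsilon r_K)^q+\ln(30wJ)\big).$$
Then $2r_K\le\theta_k\le2d+\tilde O(r_K)$. If this size is tried, (1) and Lemma 1 give a candidate with error at most $7\theta_k$. If it is not tried, then $\theta_k\ge B$, and every candidate has error at most $d+2B\le3\theta_k$.

Except with probability $1/(30w)$, the selected candidate $y$ is worse than the best by at most $(4/\epsilon)\ln(30wG)$. Its projection onto $K$ has error at most $2\|y-x\|+d+1/\epsilon$. ∎

## 4. Error Analysis

This section shows that no private mechanism does much better than $r_K$, whatever its delay or running time. The proof embeds mean estimation in $K$. The first lemma is standard (Hardt & Talwar, 2010; Bun, Ullman, & Vadhan, 2014; Bun, Steinke, & Ullman, 2017). We include a proof to fix the parameters.

**Lemma 2.** Let $1\le k\le w$. Suppose an algorithm on $n$ rows $\sigma^1,\dots,\sigma^n\in\{\pm1\}^k$ is $(\epsilon,\delta)$-private under replacement of a row. If, on every input, it estimates the mean row within $1/10$ with probability at least $9/10$, then $n\ge k^{1/q}/(18\epsilon)$.

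*Proof.* For $\delta=0$, apply group privacy to the $2^k$ inputs made of identical rows. This gives $0.9\cdot2^ke^{-\epsilon n}\le1$, so $n\ge k/(2\epsilon)$.

For $\delta>0$, clip the output $y$ to $[-1,1]^k$. Draw $p$ uniformly from $[-1,1]^k$, and draw independent rows with independent coordinates and mean $p$. Let $g(p)=\mathbb E[y\mid p]$, so that $\|g(p)-p\|\le0.3$. Put $T_i=\langle y,\sigma^i-p\rangle$. Differentiating the likelihood and integrating by parts gives
$$\sum_i\mathbb ET_i=\sum_j\mathbb E[(1-p_j^2)\,\partial_jg_j]=2\sum_j\mathbb E[p_jg_j]\ge2k\left(\tfrac13-0.15\right)\ge\tfrac k3.$$

Define $T_i'$ in the same way, but with $y$ computed after replacing row $i$ by an independent copy. Then $\mathbb ET_i'=0$ and $\mathbb E|T_i'|\le\sqrt k$. Both statistics are bounded by $2k$. Applying privacy to their positive and negative parts yields $\mathbb ET_i\le2\epsilon\sqrt k+4k\delta\le6\epsilon\sqrt k$. Summing over $i$ proves the claim. ∎

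A set $F$ *$\gamma$-shatters* a set $S$ of coordinates if there is $c\in\mathbb R^S$ such that, for every $\sigma\in\{\pm1\}^S$, some $f\in F$ has $\sigma_t(f_t-c_t)\ge\gamma$ for all $t\in S$. We use the following result of Alon et al. (1997, Lemma 3.5). If $F\subseteq[-1,1]^w$ does not $\frac18$-shatter more than $k$ coordinates, then $\ln N(F,\frac12)=O(k\ln^2(2w))$.

**Theorem 2.** Every constraint satisfies $r_K=\tilde O(\mathrm{OPT}(K)+1/\epsilon)$.

*Proof.* Assume $r_K>2/\epsilon$ and put $r=r_K/2$. Then $H(r)>(\epsilon r)^q$, and hence $r<B$.

Cover $K$ by one ball of radius $2^Ir$, where $I=\lceil\log_2(B/r)\rceil=O(\ell)$. Refine the cover $I$ times, halving the radius each time. At some stage $i$, the part of $K$ inside one ball of radius $2^ir$ needs at least $e^{H(r)/I}$ balls of radius $2^{i-1}r$.

Contract that part by the factor $2^{-i}$ about one of its points. This gives a compact convex set $K'\subseteq K$, contained in a ball of radius $r$, with $\ln N(K',r/2)\ge(\epsilon r)^q/I$. By the cited result, $K'$ must $(r/8)$-shatter a set $S$ of size $k=\Omega((\epsilon r)^q/\ell^3)$.

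The projection of $K'$ onto $S$ contains the cube $c+[-r/8,r/8]^S$. Indeed, for any direction $u$, the shattering witness for the signs of $u$ reaches at least as far as the cube in direction $u$. Choose $\varphi(\sigma)\in K'$ whose projection is $c+(r/8)\sigma$, and fix $f^\circ\in K'$. For $n\le2r$, map $n$ rows to
$$x=f^\circ+\frac1{2r}\sum_{i=1}^n\big(\varphi(\sigma^i)-f^\circ\big)\in K'.$$

Replacing a row moves $x$ by at most one. On $S$, the series equals a known vector plus $n/16$ times the mean row. A mechanism with error at most $n/160$ therefore satisfies the hypothesis of Lemma 2.

Take $n=\lfloor\min\{2r,\ k^{1/q}/(20\epsilon)\}\rfloor$. Lemma 2 forces $\mathrm{OPT}(K)\ge n/160$, an inequality that also holds when $n=0$. Since $n+1=\Omega(r/\ell^3)$, the theorem follows. ∎

## 5. Real-Time Release

### 5.1 Unlimited Computation

The median mechanism of Roth and Roughgarden (2010), run on a cover of $K$, shows that delay has little statistical value.

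**Theorem 3.** Some private real-time mechanism has error $\tilde O(r_K)$ on $K$.

*Proof.* Let $r=2r_K$, and take the centers of a minimal cover of radius $r$. Put $k=\lfloor\log_2N(K,r)\rfloor$, $\epsilon_0=\epsilon_{2k+2}$ and $\sigma=8\ln(30w)/\epsilon_0$. By (1), $\sigma=\tilde O(r_K)$.

At time $t$, let $p_t$ be the median of $c_t$ over the surviving centers $c$. Test $|x_t-p_t|$ against $r+4\sigma$ using AboveThreshold with budget $\epsilon_0$.

- If there is no alarm, release $p_t$.
- If there is an alarm, release $\tilde x_t=x_t+\mathrm{Lap}(1/\epsilon_0)$, delete the centers with $|c_t-\tilde x_t|>r+\sigma$, and restart AboveThreshold.

After $k+1$ alarms, or once no center survives, release zeros. The mechanism is private by composition.

With probability at least $9/10$, all of the at most $3w$ noise values have magnitude at most $\sigma/2$. The center covering $x$ then always survives. At an alarm, $|x_t-p_t|\ge r+3\sigma$, while all survivors are within $r+2\sigma$ of $x_t$. They lie strictly on one side of the median, so their number at least halves. Hence there are at most $k$ alarms, and the error is at most $r+5\sigma$. ∎

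### 5.2 Data-Independent Sampling

An efficient mechanism cannot list a cover, but it can choose sampling times in advance. The next proof is a noisy, causal analogue of the bound on sampling numbers by entropy numbers (Ullrich, 2025).

**Theorem 4.** Some private, efficient, real-time mechanism has error $\tilde O\big((\epsilon r_K)^{q+1}/\epsilon\big)$ on $K$. Its sampling times do not depend on the data.

*Proof.* For a given $k$, let $\sigma=\ln(10w)/\epsilon_k$ and $\tau=19k\sigma$. Start with $S=\emptyset$ and scan $t=1,\dots,w$. At each $t$, minimize
$$\max\Big\{\tau-g_t,\ \max_{t'\in S}|g_{t'}|-3\sigma\Big\}$$
over $g\in K-K$. Add $t$ to $S$ if the value found is at most $\sigma$. Since the solver's tolerance is at most $\sigma$, there are two cases.

- If $t$ is added, some $g\in K-K$ has $g_t\ge\tau-\sigma$ and is bounded by $4\sigma$ on the earlier points of $S$.
- If $t$ is not added, every $g\in K-K$ bounded by $3\sigma$ on the earlier points of $S$ has $|g_t|<\tau$.

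Use the first power of two $k$ for which the scan ends with $|S|<k$.

At a time $t\in S$, release $x_t+\mathrm{Lap}(1/\epsilon_k)$. At any other time, release $f_t$, where $f\in K$ best fits the noisy samples so far. This is private by composition. With probability at least $9/10$, all noise values are bounded by $\sigma$. Then $f-x\in K-K$ is bounded by $3\sigma$ on the earlier samples, and the error is at most $\tau$.

It remains to bound $k$. Suppose a scan adds $k$ times, and restrict their $k$ witnesses to these times. In each witness, set the entries at earlier times to zero. The result is a triangular matrix with diagonal entries at least $18k\sigma$. The convex hull of its rows and their negatives has volume at least $(36k\sigma)^k/k!\ge(36\sigma)^k$.

This hull lies within $4\sigma$ of the projection of $K-K$, so it is covered by $N(K,\sigma)^2$ cubes of side $12\sigma$. Therefore $H(\sigma)>k/2$.

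If $k\ge2(2\epsilon r_K)^q$, then $\sigma\ge2r_K$, and this contradicts (1). The search thus stops with $k=O((\epsilon r_K)^q)$, and $\tau=\tilde O(k^{1+1/q}/\epsilon)$ gives the claim. ∎

## 6. Hardness of Real-Time Release

This section proves that the exponent in Theorem 4 cannot be lowered.

**Theorem 5.** Fix $\epsilon\in(0,1]$, $\eta\in(0,1)$ and the regime $q\in\{1,2\}$. There are a constant $c>0$ and, for every large $w$, a number $\nu\ge w^c$ and a family $\mathcal K_w$ of polytopes satisfying
$$\epsilon B\le w\qquad\text{and}\qquad r_K\le\nu/\epsilon,$$
for which the following holds. Let a mechanism have delay at most $w^{1-\eta}$ and be private for every $K\in\mathcal K_w$. In either setting below, for all large $w$, its error on some $K\in\mathcal K_w$ exceeds $\nu^{q+1-\eta}/\epsilon$.

**(a)** Injective one-way functions secure against polynomial-size circuits exist, and the mechanism runs in polynomial time on a description of $K$. The descriptions have polynomial length, and a deterministic polynomial-time algorithm performs exact linear optimization over $K$ from them.

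**(b)** The mechanism has unlimited computing power, but accesses $K$ only through at most $2^{w^c}$ calls to a linear optimization oracle. The oracle's tie-breaking is part of the instance.

On the same polytopes, Theorems 1 and 3 give error $\tilde O(\nu/\epsilon)$. The gap is therefore polynomial in $w$ when $\delta=0$ or $\delta\ge w^{-O(1)}$.

For the proof, fix a multiple $D$ of 12 with $D\ge78/\eta$. Let $b=w^{\Omega(1)}$ be a perfect square, specified in Section 6.2. Set
$$m=\frac{qD}{2(q+1)},\qquad\Lambda=b^m,\qquad L=2mb^2,\qquad M=b^D,$$
$$\rho=\sqrt M,\qquad s=\lceil1/\epsilon\rceil,\qquad R=s\rho.$$
Then $m$ and $\rho$ are integers, and $\Lambda=\rho^{q/(q+1)}$.

### 6.1 Codes and Masks

We use the codes of Parvaresh and Vardy (2005). For $n\ge1$, take a field $\mathbb F$ of characteristic two with $n\le|\mathbb F|\le2n$. Fix distinct elements $\alpha_1,\dots,\alpha_n\in\mathbb F$ and an irreducible polynomial $E$ of degree $b$ over $\mathbb F$.

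Read a *key* $\kappa\in\{0,1\}^b$ as a polynomial of degree less than $b$, and put $\kappa^{(i)}=\kappa^{b^i}\bmod E$. Define
$$\Omega_n=\{\alpha_1,\dots,\alpha_n\}\times\mathbb F^m,\qquad A(\kappa)=\big\{\big(\alpha_j,\kappa^{(0)}(\alpha_j),\dots,\kappa^{(m-1)}(\alpha_j)\big):j\le n\big\}.$$
The *mask* on a finite set $I$ is the polytope
$$\mathcal C(I)=\Big\{z\in[-1,1]^I:\ \sum_{t\in I}(|z_t|-1/\Lambda)_+\le L\Big\}.$$

**Lemma 3.** Given a vector $u$ indexed by $\Omega_n$, one can compute in deterministic polynomial time a list containing every key $\kappa$ with
$$\sum_{t\in A(\kappa)}|u_t|>\max_{z\in\mathcal C(\Omega_n)}\langle u,z\rangle.\tag{2}$$

*Proof.* Let $z_t=\operatorname{sign}(u_t)$ on the $L$ entries of largest magnitude, and $z_t=\operatorname{sign}(u_t)/\Lambda$ elsewhere. This vector lies in the mask. With $T_\tau=\{t:|u_t|>\tau\}$,
$$\langle u,z\rangle=\int_0^\infty\Big(\min(|T_\tau|,L)+\frac{(|T_\tau|-L)_+}{\Lambda}\Big)\,d\tau.$$
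The left side of (2) equals $\int_0^\infty|A(\kappa)\cap T_\tau|\,d\tau$. So for some $T=T_\tau$, the count $|A(\kappa)\cap T|$ exceeds the integrand above. This forces $|T|>L$ and
$$|A(\kappa)\cap T|>L+\frac{|T|-L}\Lambda\ge\frac{|T|}\Lambda+mb^2.\tag{3}$$
There are at most $|\Omega_n|$ nonempty level sets. It suffices to list the keys satisfying (3) for each one, which we do as in Guruswami, Umans, and Vadhan (2009).

Find a nonzero polynomial $Q(X,Y_0,\dots,Y_{m-1})$ that vanishes on $T$, has degree at most $|T|/\Lambda$ in $X$, and has degree less than $b$ in each $Y_i$. One exists because there are $(\lfloor|T|/\Lambda\rfloor+1)\Lambda>|T|$ coefficients. If (3) holds, then $Q(X,\kappa^{(0)},\dots,\kappa^{(m-1)})$ has more roots than its degree, so it is the zero polynomial.

Divide $Q$ by the largest power of $E(X)$ that divides it. Over the field $\mathbb F[X]/(E)$, the polynomial $Q(X,Z,Z^b,\dots,Z^{b^{m-1}})$ in $Z$ is now nonzero, has degree less than $\Lambda$, and has $\kappa$ as a root. In characteristic two, its roots can be found in deterministic polynomial time (Berlekamp, 1970). ∎

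### 6.2 The Constraint

Let $n_0=1$ and $n_{h+1}=b|\Omega_{n_h}|$. Since $n_{h+1}\le b(2n_h)^{m+1}$, we have $n_D\le b^{C_0}$ for a constant $C_0$ depending only on $D$. Put
$$b=\lfloor w^{\eta/(4C_0)}\rfloor^2,\qquad\Delta=\lfloor w^{1-\eta}\rfloor,$$
so that $n_D(\Delta+1)\le w$ for large $w$. Choose $c>0$ with $w^c\le b/2$ for large $w$.

Take the complete $b$-ary tree of height $D$. Each node $v$ of height $h$ receives a set $A_v$ of $n_h$ times. The root receives the first $n_D$ positive multiples of $\Delta+1$.

The set of an internal node is split into $b$ consecutive blocks of equal size, one block $I_v$ for each child $v$. If $v$ has height $h$, identify $I_v$ with $\Omega_{n_h}$ in a fixed order. Draw an independent uniform key $\kappa_v$ and set $A_v=A(\kappa_v)\subseteq I_v$.

The leaves $1,\dots,M$ receive single times $t_1<\dots<t_M$, and $t_{j+1}>t_j+\Delta$. Draw $a_1,\dots,a_M$ independently and uniformly from $\{-R,-R+s,\dots,R\}$. The *planted series* $x^*$ equals $a_j$ at time $t_j$ and is zero at all other times.

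Let $U_j$ be the set of maximal nodes all of whose leaves come after $j$. These are the later siblings of $j$ and of its ancestors, so $|U_j|\le D(b-1)$. Let $P_j$ be the polytope of series $f$ such that

- $f_{t_i}=a_i$ for $i<j$, and $|f_{t_j}|\le R$;
- the restriction of $f$ to $I_v$ lies in $R\,\mathcal C(I_v)$, for each $v\in U_j$;
- $f$ is zero at all remaining times.

Thus $P_j$ shows the planted past and masks the future. Define
$$K=\operatorname{conv}(P_1\cup\dots\cup P_M)+[-s,s]^w.$$
The family $\mathcal K_w$ consists of all polytopes that arise in this way. Note that $x^*\in P_M$, and that we may take $B=R+s\le w/\epsilon$.

**Lemma 4.** For large $w$, the number $\nu=b^4\rho^{1/(q+1)}$ satisfies $\nu\ge w^c$, $r_K\le\nu/\epsilon$, and $R/100\ge\nu^{q+1-\eta}/\epsilon$.

*Proof.* A point of $P_j$ is a prefix of $x^*$, plus a vector of maximum norm at most $R/\Lambda$, plus a vector of $L_1$ norm at most $bDLR$. Taking convex combinations, every point of $K$ is a sum of three terms:

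1. the series with entries $g_ia_i$ at the times $t_i$, where $1\ge g_1\ge\dots\ge g_M\ge0$;
2. a vector of $L_1$ norm at most $bDLR$;
3. a vector of maximum norm at most $R/\Lambda+s\le2R/\Lambda$.

Round each $g_i$ down to a multiple of $1/\Lambda$, which leaves at most $(M+1)^\Lambda$ possibilities. Round the second term toward zero to multiples of $R/\Lambda$, which leaves at most $(2w+1)^{bDL\Lambda}$ possibilities. Discard the third term. For large $w$ this gives
$$H(4R/\Lambda)\le2bDL\Lambda\ln(2w+1)\le b^4\Lambda\le\nu^q.$$
Since $\epsilon s\le2$, we also have $4R/\Lambda\le\nu/\epsilon$. Hence $r_K\le\nu/\epsilon$.

Finally, $\nu\ge b^{D/6}\ge w^c$, and
$$\frac{\epsilon R}{100}\ge\frac{\rho}{100}\ge\nu^{q+1}b^{-13}\ge\nu^{q+1-78/D}\ge\nu^{q+1-\eta}.\qquad∎$$

### 6.3 The Optimization Procedure

Let $F_j$ list $a_1,\dots,a_{j-1}$ and the keys of all non-root nodes whose first leaf is at most $j$. This record determines $t_1,\dots,t_j$, the blocks $I_v$ for $v\in U_j$, and $P_1,\dots,P_j$.

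A *lock* stores a message under a key $\kappa\in\{0,1\}^b$. It releases the message efficiently when given $\kappa$, and it rejects every other key. For uniform $\kappa$, locks of any two messages of equal polynomial length must be indistinguishable by polynomial-size circuits.

An injective one-way function provides locks. Cut $\kappa$ into $\sqrt b$ equal pieces. For each piece, publish its image and a random string of the piece's length. The inner products modulo two of the pieces with these strings seed a pseudorandom generator, whose output masks the message (Goldreich & Levin, 1989; Håstad et al., 1999). Injectivity ensures that wrong keys are rejected.

For $j\ge2$, let $v_j$ be the highest node whose first leaf is $j$. *Lock $j$* has key $\kappa_{v_j}$ and stores the rest of $F_j$. Every node of $U_j$ equals $v_{j'}$ for some $j'>j$, so it has a lock.

In setting (a), the description of $K$ consists of the parameters, the record $F_1$, and locks $2,\dots,M$. In setting (b), the oracle runs the procedure below, keeping the locks inside it and opening them by comparing keys.

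> **Algorithm 2: Maximizing $\langle u,f\rangle$ over $K$.** Start with $j=1$.
>
> 1. For every $v\in U_j$, apply Lemma 3 to $u$ restricted to $I_v$, and try the listed keys on the lock of $v$.
> 2. If some lock $j'$ opens, recover $F_{j'}$, set $j=j'$, and return to step 1.
> 3. Otherwise, return a maximizer over $P_1\cup\dots\cup P_j$, plus $s\cdot\operatorname{sign}(u)$. Break ties by a fixed rule.

**Lemma 5.** Algorithm 2 runs in polynomial time and returns a maximizer over $K$.

*Proof.* The index $j$ increases at every repetition. Step 3 solves at most $M$ linear programs of polynomial size. This gives the time bound.

At termination, no true key was listed. So for every $v\in U_j$,
$$\sum_{t\in A_v}|u_t|\le\max_{z\in\mathcal C(I_v)}\langle u,z\rangle.\tag{4}$$
Take any $f\in P_{j'}$ with $j'>j$. It equals $a_i$ at $t_i$ for $i<j$, and $|f_{t_j}|\le R$. Its remaining support lies in the disjoint blocks $I_v$ with $v\in U_j$. For each such $v$ there are two cases.

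- If all leaves of $v$ come after $j'$, then $v\in U_{j'}$, and $f$ restricted to $I_v$ lies in $R\,\mathcal C(I_v)$.
- Otherwise, the nonzero entries of $f$ in $I_v$ occur at leaf times below $v$ or in blocks of proper descendants of $v$. All these times lie in $A_v$, and the entries are bounded by $R$.

In both cases, using (4) in the second, the block contributes at most $R\max_{z\in\mathcal C(I_v)}\langle u,z\rangle$ to $\langle u,f\rangle$. Summing gives $\langle u,f\rangle\le\max_{f'\in P_j}\langle u,f'\rangle$. The later polytopes can therefore be ignored. ∎

### 6.4 The Attack

Draw $K$ as above, and draw independent uniform values $e_1,\dots,e_M\in\{\pm s\}$. Let $x$ be obtained from $x^*$ by adding $e_j$ at time $t_j$. Then $x\in K$. Run the mechanism on $x$, and call its output $y$.

At time $t_j$, the mechanism sees $a_j+e_j$ but cannot yet separate the two terms. It must therefore pass $e_j$ on to its output. The attacker knows $a_j$ and can subtract it.

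Put $r=R/100$, and let $\xi_j$ be $y_{t_j}-x_{t_j}$ clipped to $[-r,r]$. Let $G_j$ indicate the event $|x_{t_j}|\le R-s$, and set $W_j=G_je_j\xi_j$. Two facts follow from the uniform choice of $a_j$:

- $\Pr[G_j=0]=2/(2\rho+1)\le1/\rho$;
- given any value of $x_{t_j}$ with $G_j=1$, the variable $e_j$ is uniform on $\{\pm s\}$.

**Lemma 6.** In either setting, for large $w$ and all $i<j$, we have $|\mathbb E[W_iW_j]|\le s^2r^2/M$.

*Proof.* Stop the run when $y_{t_j}$ is emitted. Because of the delay bound, the inputs read so far are determined by $F_j$, $e_1,\dots,e_{j-1}$ and $x_{t_j}$.

Consider a modified experiment. In setting (a), the messages in locks $j+1,\dots,M$ are replaced by zeros, and the mechanism is cut off at its time bound. In setting (b), the oracle never opens these locks.

In the modified experiment, the mechanism's view is a function of $F_j$, $e_1,\dots,e_{j-1}$, $x_{t_j}$, and randomness independent of $(a_j,e_j)$. Conditioning on all of these fixes $W_i$, $G_j$ and $\xi_j$. It leaves $e_j$ uniform whenever $G_j=1$. Hence $\mathbb E[W_iW_j]=0$ in the modified experiment. It remains to compare the two experiments.

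*Setting (a).* Replace the messages one at a time, from lock $M$ down to lock $j+1$. When lock $j'$ is changed, its key appears nowhere else in the stopped experiment. Earlier locks do not contain it, later locks already hold zeros, and the inputs read do not depend on it.

A circuit that receives lock $j'$ can thus supply everything else and compute $W_iW_j/(sr)^2\in[-1,1]$. By the security of locks, each replacement changes the expectation of this quantity negligibly. There are at most $M\le w$ replacements, so the total change is below $1/M$ for large $w$.

*Setting (b).* The two runs coincide unless the oracle tries a correct key on one of the locks $j+1,\dots,M$. In the modified run, those keys are independent of all keys tried, and each call tries polynomially many. The runs therefore differ with probability at most $2^{w^c}\operatorname{poly}(w)\,2^{-b}\le1/(2M)$. Since $|W_iW_j|\le s^2r^2$, the claim follows. ∎

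*Proof of Theorem 5.* Lemmas 4 and 5 establish the stated properties of $\mathcal K_w$. By Lemma 4, it suffices to rule out error at most $r=R/100$ on every member of the family. Suppose the mechanism has this error.

Lemma 6 gives
$$\mathbb E\Big(\sum_jW_j\Big)^2\le2Ms^2r^2=2\cdot10^{-4}M^2s^4.$$
By Markov's inequality, $|\sum_jW_j|\ge Ms^2/4$ with probability at most $0.004$. Also,
$$\mathbb E\sum_j(1-G_j)|e_j\xi_j|\le\frac{Msr}\rho=\frac{Ms^2}{100},$$
so this sum reaches $Ms^2/4$ with probability at most $0.04$.

Define the test statistic
$$Z(y)=\sum_{j=1}^Me_j\cdot\operatorname{clip}_{[-r-s,\,r+s]}(y_{t_j}-a_j).$$
When $\|y-x\|\le r$, we have $y_{t_j}-a_j=e_j+\xi_j$, and so $Z=Ms^2+\sum_je_j\xi_j$. On input $x$, therefore,
$$\Pr[Z\ge Ms^2/2]\ge0.9-0.004-0.04>0.85.\tag{5}$$

Now run the mechanism on $x^*$ instead. Given the instance, its output is independent of the $e_j$, so $\mathbb EZ^2\le Ms^2(r+s)^2$. For $\rho\ge100$,
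$$\Pr[Z\ge Ms^2/2]\le4\Big(\frac1{100}+\frac1\rho\Big)^2\le0.002.$$

For each fixed instance and each fixed $e$, the inputs $x$ and $x^*$ are joined by $s$ neighboring steps inside $K$. We have $s\epsilon\le2$ and $s\delta\le2/w$. Applying group privacy and averaging bounds the probability in (5) by $e^2(0.002+2/w)$. This contradicts (5) for large $w$. ∎

## 7. Privacy Model Extensions

### 7.1 Intermediate Delays

**Corollary 1.** For every $\Delta\ge0$, some private efficient mechanism with delay $\Delta$ has error $\tilde O(p^{1/q}r_K)$, where $p=\lceil w/(\Delta+1)\rceil$.

*Proof.* Split the period into $p$ blocks of length at most $\Delta+1$. Pad each block with zeros to length $w$. Run BoostStream on it with the corresponding projection of $K$ and parameters $(\epsilon_p,\delta/2p)$. Theorem 1 applies because its proof does not use the restriction $\delta\le\epsilon/w$.

Projection preserves efficient optimization and does not increase covering numbers. By (1), each block has critical radius at most $2(\epsilon/\epsilon_p)r_K=\tilde O(p^{1/q}r_K)$. Composition and a union bound over the blocks finish the proof. ∎

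A delay of $w/\ell^{O(1)}$ thus suffices for efficient, near-optimal release. In the settings of Theorem 5, with $\delta=0$ or $\delta\ge w^{-O(1)}$, a delay of $w^{1-\eta}$ does not suffice for any fixed $\eta>0$.

### 7.2 Unbounded Streams and Other Indistinguishability Levels

Any window of $w$ steps meets at most two periods. Running one of the mechanisms independently in each period with parameters $(\epsilon/2,\delta/2)$ therefore gives $w$-event $(\epsilon,\delta)$-privacy on an unbounded stream. The critical radius at most doubles, and the accuracy guarantees hold period by period.

The lower bounds already apply to the first period. A general indistinguishability level $\alpha$ is handled by dividing the series and $K$ by $\alpha$.

## 8. Discussion

The results clarify the two sampling strategies of OptStream. Data-dependent sampling is nearly optimal for every convex constraint when a whole period is available. In real time, under the hypotheses of Theorem 5, no efficient method improves on the worst-case exponent of sampling times fixed in advance.

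The results have three limitations:

- Theorem 5 concerns the worst case over constraints. Its polytopes are artificial, its constant $c$ is small, and it does not exclude good real-time mechanisms for particular constraints such as ramp limits.
- Optimality is proved for the maximum error. The upper bounds also control mean absolute and mean squared error on their success event, but need not be optimal for those measures.
- The logarithmic factors are not optimized, and no experimental comparison is made.

## 9. Related Work

The privacy model combines $w$-event privacy (Kellaris et al., 2014) with metric indistinguishability (Chatzikokolakis et al., 2013), following Fioretto and Van Hentenryck (2018). Earlier stream mechanisms exploit structure through Fourier coefficients (Rastogi & Nath, 2010) or grouping (Chen et al., 2017).

Geometric characterizations of private error go back to Hardt and Talwar (2010). Błasiok et al. (2019) study near-optimal mechanisms for individual workloads of linear queries. Dwork, Nikolov, and Talwar (2013) combine convex optimization with private boosting to release marginals, and theirs is the closest precursor of BoostStream. Theorems 1 and 2 bring these tools to arbitrary convex constraints on a series.

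Information-theoretic costs of answering online were established by Bun, Steinke, and Ullman (2017), Jain et al. (2023), and Bun, Gaboardi, and Wagaman (2026). For linear queries on large datasets, Nikolov, Tang, and Ullman (2026) and Nikolov and Tang (2026) show that online answers lose only polylogarithmic factors. The separation proved here is of another kind. It disappears with unlimited computation, and it also disappears with batching.

The closest hardness results come from learning theory. Blum (1994) separates efficient batch and online learning using cryptographic sequences whose later elements reveal earlier ones. The chain of locks follows that idea. Hazan and Koren (2016) prove limits on online learning with optimization oracles. Wu (2026) shows that polynomially many weighted optimization queries cannot recover the mistake bound of halving in transductive learning.

Those results concern predicting a value before seeing it, whereas a private mechanism sees each value before answering. To our knowledge, the masks, their use with list decoding to keep optimization efficient, and the resulting sharp exponents for private release are new.

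## 10. Conclusions

This paper determined, up to polylogarithmic factors and an additive $1/\epsilon$, the optimal maximum error for privately releasing a time series under any bounded convex constraint. A boosted form of sampling, perturbation, reconstruction and post-processing attains it efficiently in batches.

In real time, efficient release is possible with the error, measured in units of $1/\epsilon$, squared under pure privacy and cubed under approximate privacy. These exponents are optimal in the worst case, assuming injective one-way functions or black-box access to the constraint. It remains open which explicitly described constraints, such as those of power networks, admit efficient and near-optimal real-time release.
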